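\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\co}{\operatorname{co}}
\newcommand{\sgn}{\operatorname{sgn}}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\begin{document}
\title{Zero-sum continuous-time Markov pure jump games over a fixed duration with private observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} We study zero-sum games for a controlled Markov pure jump process on a finite time interval, with a Borel state space, compact sets of admissible actions, and unbounded transition and reward rates. Guo and Zhang obtained a value and optimal policies when both players see the state. We remove that requirement and weaken their drift condition.

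Let the initial distribution integrate the drift function that bounds the rewards. Let the reward and transition rates be separately continuous in the two actions, the latter in a weighted total variation norm. Then the game has a value in finite lotteries, whatever classes of policies the players are confined to. Suppose further that each player sees a function of the state which determines his admissible actions, and that the jumps he does not notice are dominated by a time-independent kernel. (The domination is automatic for homogeneous or denumerable models.) Then both players have optimal policies, which use an initial random number and the player's own actions at the jumps he notices. Under complete observation, separate setwise continuity suffices, and Markov policies are optimal. Examples show that the additional hypotheses cannot be omitted.
\bigskip

\section{Introduction}

The subject of this paper is a two-person zero-sum game for a Markov pure jump process on a finite time interval, in which the players need not see the state.

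Stochastic games with an observed state go back to Shapley \cite{Shapley}. For jump processes with unbounded rates, discounted games were solved in \cite{GHL05,GHL07}, and finite horizon games on a denumerable state space were studied in \cite{WeiChen}. The work closest to ours is that of Guo and Zhang \cite{GZ}. They proved that the finite horizon game in Borel spaces has a value and optimal Markov policies. They assume joint setwise continuity in the actions, and two drift functions $w_0,w_1$ such that $w_0$ bounds the rewards and the jump rate is at most a multiple of both $w_0$ and $w_1/w_0$. The later papers on risk-sensitive payoffs \cite{ZGX} and on one-sided stopping \cite{GuoZheng} keep the complete observation, and also bound the jump rate by a drift function.

Less is known in continuous time when the state is hidden. For finite Markov chains, a value or a limit value has been obtained when one player sees the state and the other does not \cite{CRRV,Gensbittel}, and when neither sees it \cite{Sorin}. These works rely on Hamilton--Jacobi equations for the belief, and in them the actions are monitored, which is not the case in \cite{GZ} or here. General private information is allowed in \cite{DMP}, for stopping games, where the players do not control the dynamics.

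Our contribution is Theorem \ref{main}, which has three parts. All of them assume a drift condition that puts no restriction on the growth of the jump rate, provided that it is bounded on the sublevel sets of $w_1/w_0$.
\begin{itemize}
\item[(a)] Under separate setwise continuity, the completely observed game has a value and optimal Markov policies. This contains the main theorem of \cite{GZ}.
\item[(b)] Let the transition rate be separately continuous in the $w_0$-weighted total variation norm, and let the initial distribution integrate $w_0$. Then the game has a value in finite lotteries when the players are confined to \emph{any} two classes of policies. This covers partial, delayed or sampled observation of the state, and imperfect memory.
\item[(c)] In the setting of (b), let each player see his own function of the state, which determines his admissible actions. Let the jumps that he does not notice be dominated by a time-independent kernel. Then both players have \emph{exactly optimal} policies. These may use one initial random number, and the player's own actions at the jumps he notices.
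\end{itemize}
For a denumerable state space, the norm continuity and the domination follow from the hypotheses of \cite{GZ}. In general they cannot be omitted. In particular, we give a model that satisfies all the hypotheses of \cite{GZ} and has no value under private observation.

Our drift condition is of the type used for discounted problems with one player in \cite{BlokSpieksma,GPZ}, and (a) follows from it by truncation. The main work is in (b) and (c), where the value iteration of \cite{GZ} is not available.

For (b) we show that the payoff has the double limit property of Grothendieck \cite{Grothendieck}. The connection of this property with minimax theorems is classical, see \cite{Young}, and \cite{Holzman} for a recent combinatorial version. The idea that it survives integration is due to Krivine and Maurey \cite{KM}, see also \cite{BYK}.

For (c) we use three known devices: a policy-independent reference measure \cite{Witsenhausen}, relaxed controls as actions between jumps \cite{Yushkevich}, and compact sets of strategic measures \cite{Schal,Balder}. See \cite{GMP} for a recent use of strategic measures in discrete-time games. The new difficulty is that between two observations of a player the process makes an unknown number of controlled jumps, to which the opponent may react.

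Section \ref{sec2} sets up the game, and Section \ref{sec3} collects the conditions and the auxiliary results. Section \ref{sec4} contains the main theorem and its proof, and Section \ref{sec5} the examples. Section \ref{sec6} concludes.

\section{Model description}\label{sec2}

Measurable means Borel measurable, and $I$ denotes an indicator. For a Borel space $X$, $\mathbb P(X)$ is the space of probability measures on $X$ with the weak topology. For any set $X$, $\co X$ is the set of finitely supported probability measures on $X$, called \emph{lotteries}. Functions are extended to lotteries and to mixed actions by integration.

Fix $T\in(0,\infty)$ and nonempty Borel spaces $S$, $A$ and $B$. At time $t\in[0,T]$ in state $x\in S$, the maximizer chooses from $A(t,x)\subseteq A$ and the minimizer from $B(t,x)\subseteq B$. Both multifunctions are measurable, with nonempty compact values. We fix sequences of measurable selectors $\hat a_j(t,x)$ and $\hat b_j(t,x)$, $j\ge1$, which are dense in $A(t,x)$ and $B(t,x)$; see \cite[Chapter 18]{AB}. Let $\mathbb K=\{(t,x,a,b):a\in A(t,x),\,b\in B(t,x)\}$.

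The jumps are governed by a nonnegative kernel $\tilde q(dy|t,x,a,b)$ on $S$ given $\mathbb K$, with no mass at $x$. Its total mass is denoted by $q(t,x,a,b)$, and we assume $q_x:=\sup_{t,a,b}q(t,x,a,b)<\infty$. The reward rate $r:\mathbb K\to\mathbb R$ and the terminal reward $g:S\to\mathbb R$ are measurable.

Let $\Omega_n$ be the set of state histories $\omega_n=(x_0,t_1,x_1,\dots,t_n,x_n)$ with $0=t_0<t_1<\dots<t_n<T$. We write $a^n=(a_1,\dots,a_n)$, and similarly for other sequences.

\begin{definition}
A policy of the maximizer is a sequence $\pi$ of stochastic kernels $\pi_n(da|u,\omega_n,a^n,t)$ on $A$ given $[0,1]\times\Omega_n\times A^n\times[0,T]$, concentrated on $A(t,x_n)$. It is Markov if $\pi_n=\pi^M(\cdot|t,x_n)$ for a single kernel $\pi^M$. Policies $\psi_n(db|v,\omega_n,b^n,t)$ of the minimizer are defined in the same way. The sets of all policies are $\Pi$ and $\Psi$.
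\end{definition}

Here $u$ is a private random number drawn at time zero, and $a_i$ is the player's own action at the $i$th jump. The policies of \cite{GZ} are those that use neither. We abbreviate the kernels to $\pi_n(t)$ and $\psi_n(t)$, and put
\[
D_n(t)=\exp\Big(-\int_{t_n}^t q(s,x_n,\pi_n(s),\psi_n(s))\,ds\Big).
\]

For $\gamma\in\mathbb P(S)$, the Ionescu Tulcea theorem defines a probability $P_\gamma^{\pi,\psi}$ as follows. The variables $u,v,x_0$ are independent, $u$ and $v$ are uniform, and $x_0$ has law $\gamma$. Given $\mathcal F_n=\sigma(u,v,\omega_n,a^n,b^n)$, on $\{t_n<T\}$, the law of $(t_{n+1},a_{n+1},b_{n+1},x_{n+1})$ is
\begin{equation}\label{law}
D_n(t)\,dt\;\pi_n(t)(da)\,\psi_n(t)(db)\,\tilde q(dy|t,x_n,a,b),\qquad t_n<t<T.
\end{equation}
With the remaining probability $D_n(T)$ there are no more jumps, and we put $t_i=\infty$ for $i>n$. For $t_n\le t<t_{n+1}$ let $\xi_t=x_n$, $\pi(t)=\pi_n(t)$ and $\psi(t)=\psi_n(t)$. The payoff is
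\[
W(\gamma,\pi,\psi)=E_\gamma^{\pi,\psi}\Big[\int_0^T r(t,\xi_t,\pi(t),\psi(t))\,dt+g(\xi_T)\Big].
\]
We write $x$ in place of $\gamma$ when $\gamma$ is concentrated at $x$. For the policies of \cite{GZ}, this is the payoff considered there.

\begin{definition}
An observation map of the maximizer is a measurable map $h$ from $S$ to a Borel space $O$ such that $A(t,x)=A_h(t,h(x))$ for a measurable multifunction $A_h$ with nonempty compact values.

Jump $i$ is noticed if $h(x_i)\ne h(x_{i-1})$. Let $Z_l$ be the set of all $z=(o_0,s_1,o_1,\dots,s_l,o_l)$ with $o_j\in O$ and $0<s_1<\dots<s_l<T$. If $\omega_n$ has $l$ noticed jumps, then $z(\omega_n)\in Z_l$ lists $h(x_0)$, followed by the moment of each noticed jump and the new value of $h$. The maximizer's actions at these jumps are denoted by $\bar a^l$.

A policy in $\Pi_h$ is given by stochastic kernels $\sigma_l$ on $A$ given $[0,1]\times Z_l\times A^l\times[0,T]$, concentrated on $A_h(t,o_l)$, through
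\[
\pi_n(\cdot|u,\omega_n,a^n,t)=\sigma_l(\cdot|u,z(\omega_n),\bar a^l,t).
\]
It is deterministic if each $\sigma_l$ is a point mass depending on $(z,t)$ only. The deterministic policies form the set $\Pi_h^d$. For an observation map $h'$ of the minimizer, $\Psi_{h'}$ and $\Psi^d_{h'}$ are defined in the same way.
\end{definition}

By splitting the range of $u$, every lottery over $\Pi_h$ is realized by a policy in $\Pi_h$. The same holds for $\Psi_{h'}$.

\begin{definition}
For fixed $\gamma$, the game on $\Pi_0\times\Psi_0\subseteq\Pi\times\Psi$ has a value if $\sup_{\Pi_0}\inf_{\Psi_0}W=\inf_{\Psi_0}\sup_{\Pi_0}W$. A policy $\pi\in\Pi_0$ is then $\varepsilon$-optimal if $\inf_{\psi\in\Psi_0}W(\gamma,\pi,\psi)$ is at least the value minus $\varepsilon$, and optimal if this holds with $\varepsilon=0$. The definitions for the minimizer are symmetric.
\end{definition}

\section{Conditions and relevant facts}\label{sec3}

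\begin{condition}\label{C1}
There are measurable $w_0,w_1:S\to[1,\infty)$ and constants $c,M>0$ with the following properties.
\begin{itemize}
\item[(a)] $\int_S(w_i(y)-w_i(x))\,\tilde q(dy|t,x,a,b)\le cw_i(x)$ on $\mathbb K$, for $i=0,1$.
\item[(b)] $|r(t,x,a,b)|\le Mw_0(x)$ and $|g(x)|\le Mw_0(x)$.
\item[(c)] For each $k\ge1$, $q_x$ is bounded on $S_k:=\{x:w_1(x)\le kw_0(x)\}$.
\end{itemize}
\end{condition}

In place of (c), \cite{GZ} requires both $q_x\le M_0w_0(x)$ and $q_xw_0(x)\le M_1w_1(x)$. The second inequality alone implies (c). To see that the weakening is strict, take bounded rewards and the chain that jumps from $0$ to $n\ge1$ at rate $2^{-n}$ and returns at rate $2^n$. Condition \ref{C1} holds with $w_0=1$ and $w_1(n)=n+1$, but no $w_0$ with $q_x\le M_0w_0(x)$ satisfies (a).

\begin{condition}\label{C2}
For each $(t,x)$, the functions $r(t,x,a,b)$ and $\int_Sf(y)\tilde q(dy|t,x,a,b)$ are separately continuous in $a\in A(t,x)$ and $b\in B(t,x)$, for every measurable $f$ with $|f|\le w_0$.
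\end{condition}

Condition 3.2 of \cite{GZ} is the same requirement with joint continuity. Under Condition \ref{C2}, the substochastic kernel
\begin{equation}\label{nu1}
\nu_1(dy|t,x)=\frac{\sum_{i,j}2^{-i-j}\tilde q(dy|t,x,\hat a_i(t,x),\hat b_j(t,x))}{1+\sum_{i,j}2^{-i-j}q(t,x,\hat a_i(t,x),\hat b_j(t,x))}
\end{equation}
dominates every $\tilde q(\cdot|t,x,a,b)$. Indeed, a separately continuous function that vanishes on a product of dense sets vanishes everywhere.

The next two conditions are not needed for complete observation.

\begin{condition}\label{C3}
For each $(t,x)$, the measure $\tilde q(\cdot|t,x,a,b)$ is separately continuous in $a\in A(t,x)$ and $b\in B(t,x)$ with respect to the norm $m\mapsto\int w_0\,d|m|$.
\end{condition}

This is trivial for finite action sets. It follows from Condition \ref{C2} if $S$ is denumerable, by Schur's theorem. It also follows from Condition \ref{C2} if $\tilde q(\cdot|t,x,a,b)$ has a density that is separately continuous in $a$ and $b$, by Scheff\'e's lemma.

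\begin{condition}[on an observation map $h$]\label{C4}
There is a substochastic kernel $\nu_0(dy|x)$ on $S$ such that, for all $(t,x,a,b)\in\mathbb K$, the restriction of $\tilde q(\cdot|t,x,a,b)$ to $\{y:h(y)=h(x)\}$ is absolutely continuous with respect to $\nu_0(\cdot|x)$.
\end{condition}

This holds if every jump is noticed, or if $S$ is denumerable. Under Condition \ref{C2} it also holds, with $\nu_0=\nu_1$, if $\tilde q$ and the action sets do not depend on time.

Under Condition \ref{C1}, choose finite constants $L_k>0$ with $L_k\ge c+q_x$ on $S_k$. Then
\begin{equation}\label{Lk}
\int_Sw_0(y)\,\tilde q(dy|t,x,a,b)\le L_kw_0(x),\qquad x\in S_k.
\end{equation}
Let $\tau_k=\inf\{n\ge0:t_n<T,\ x_n\notin S_k\}$, and define
\begin{gather*}
R_n=\int_{t_n}^TD_n(t)\,r(t,x_n,\pi_n(t),\psi_n(t))\,dt+D_n(T)g(x_n),\\
J_{k,n}(\gamma,\pi,\psi)=E^{\pi,\psi}_\gamma[R_n;\,t_n<T,\,n<\tau_k],\qquad W_{k,n}=\sum_{i<n}J_{k,i},\\
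C=M(T+1)e^{cT},\qquad \epsilon_{k,n}=\frac{(L_kT)^n}{n!}\,w_0,\qquad \eta_k=e^{cT}\min\{w_0,w_1/k\}.
\end{gather*}

\begin{lemma}\label{L1}
Under Condition \ref{C1}, the following hold for all $x$, $\pi$ and $\psi$.
\begin{itemize}
\item[(a)] $E_x^{\pi,\psi}[w_0(x_n);\,t_n<T,\,n\le\tau_k]\le\epsilon_{k,n}(x)$ and $E_x^{\pi,\psi}[w_0(x_{\tau_k});\,\tau_k<\infty]\le\eta_k(x)$.
\item[(b)] The number of jumps is almost surely finite, $|W(x,\pi,\psi)|\le Cw_0(x)$, and
\[
|W(x,\pi,\psi)-W_{k,n}(x,\pi,\psi)|\le C(\epsilon_{k,n}(x)+\eta_k(x)).
\]
\end{itemize}
Consequently, if $\int w_0\,d\gamma<\infty$, then $W(\gamma,\cdot,\cdot)$ is a uniform limit on $\Pi\times\Psi$ of functions $W_{k,n}(\gamma,\cdot,\cdot)$.
\end{lemma}

\begin{proof}
The first bound in (a) follows by iterating (\ref{law}) and (\ref{Lk}), since $D_i\le1$.

Let $w$ be $w_0$ or $w_1$, fix $t\le T$, and put $X_n=e^{-c(t\wedge t_n)}w(\xi_{t\wedge t_n})$. On $\{t_n\le t\}$, Condition \ref{C1}(a) gives
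\begin{align*}
E[X_{n+1}|\mathcal F_n]\le w(x_n)\Big(&\int_{t_n}^te^{-cs}D_n(s)\big(c+q(s,x_n,\pi_n(s),\psi_n(s))\big)ds\\
&+e^{-ct}D_n(t)\Big)=X_n.
\end{align*}
Elsewhere $X_{n+1}=X_n$. Thus $X_n$ is a nonnegative supermartingale. Optional stopping with $t=T$ gives $E[w(x_{\tau_k});\tau_k<\infty]\le e^{cT}w(x)$. Since $w_0\le w_1/k$ outside $S_k$, the second bound in (a) follows.

By (a), the probability of infinitely many jumps is at most $\epsilon_{k,n}(x)+\eta_k(x)$ for all $k$ and $n$, so it is zero. Hence $X_n\to e^{-ct}w(\xi_t)$, and for every bounded $(\mathcal F_n)$-stopping time $\zeta$,
\[
E[w_0(\xi_t);\,t_\zeta\le t]\le e^{cT}E[w_0(x_\zeta);\,t_\zeta<T].
\]
The expected absolute reward collected from $t_\zeta$ on is therefore at most $C\,E[w_0(x_\zeta);t_\zeta<T]$. With $\zeta=0$ this bounds $W$.

The variable $R_i$ is the conditional expectation of the reward of the sojourn in $x_i$, including the terminal reward if that sojourn is the last. So $W-W_{k,n}$ is the expected reward from $t_\zeta$ on, for $\zeta=n\wedge\tau_k$, and (a) completes the proof of (b). The last assertion follows by dominated convergence, choosing first $k$ and then $n$.
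\end{proof}

We use two classical theorems in the following form.
\begin{itemize}
\item \emph{Minimax theorem} \cite{Fan}. Let $X$ be a compact convex set and $Y$ a convex set. If a real function on $X\times Y$ is affine in each variable and continuous in the first, then $\max_X\inf_Y=\inf_Y\max_X$.
\item \emph{Selection theorem} \cite{BP}. Consider a measurable subset of a product of two Borel spaces, with nonempty compact sections. If a measurable real function on this set is upper semicontinuous on each section, then its maxima over the sections are attained by a measurable selector.
\end{itemize}

Let $\mathbb B$ be the Banach space of measurable $f$ on $[0,T]\times S$ with $\|f\|=\sup|f(t,x)|/w_0(x)<\infty$. For $f\in\mathbb B$, $\lambda\in\mathbb P(A(t,x))$ and $\mu\in\mathbb P(B(t,x))$, put
\begin{gather*}
\Theta_f(t,x,\lambda,\mu)=r(t,x,\lambda,\mu)+\int_S(f(t,y)-f(t,x))\,\tilde q(dy|t,x,\lambda,\mu),\\
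H[f](t,x)=\sup_\lambda\inf_\mu\Theta_f(t,x,\lambda,\mu).
\end{gather*}

\begin{lemma}\label{L2}
Under Conditions \ref{C1} and \ref{C2}, $H[f]$ is measurable for each $f\in\mathbb B$. There are Markov policies $\pi^f,\psi^f$ such that, for all $t,x,\lambda,\mu$,
\[
\Theta_f(t,x,\lambda,\psi^f(\cdot|t,x))\le H[f](t,x)\le\Theta_f(t,x,\pi^f(\cdot|t,x),\mu).
\]
\end{lemma}

\begin{proof}
For fixed $(t,x)$, $\Theta_f$ is bounded and separately continuous in pure actions. By dominated convergence it is separately continuous in $\lambda$ and $\mu$, so the minimax theorem applies. The function $\inf_\mu\Theta_f=\inf_j\Theta_f(t,x,\lambda,\hat b_j(t,x))$ is measurable, and upper semicontinuous in $\lambda$. The selection theorem gives $\pi^f$, and with it the measurability of $H[f]$. The policy $\psi^f$ is obtained symmetrically.
\end{proof}

Let $X$ and $Y$ be nonempty sets. A bounded function $K:X\times Y\to\mathbb R$ is called \emph{stable} if
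\[
\lim_i\lim_jK(x_i,y_j)=\lim_j\lim_iK(x_i,y_j)
\]
for all sequences along which both iterated limits exist. By diagonal extraction, any two sequences have subsequences along which they do exist. Parts (a)--(c) of the next lemma are known, see \cite{Grothendieck,Young,KM}; we prove them in the form needed here.

\begin{lemma}\label{L3}
\begin{itemize}
\item[(a)] Stability is preserved by substitutions in each variable separately, by continuous functions of finitely many stable functions, and by uniform limits. A bounded separately continuous function on a product of two compact metric spaces is stable.
\item[(b)] If $K$ is stable, then so is its extension to $\co X\times\co Y$, and
\[
\sup_{\co X}\inf_YK=\inf_{\co Y}\sup_XK.
\]
\item[(c)] Let $K_e$ be stable for each $e$ in a measurable space. Suppose that $K_e(x,y)$ is measurable in $e$, and $|K_e|\le\phi(e)$ for a measurable $\phi>0$. If $\int\phi\,dm<\infty$, then $\int K_e\,m(de)$ is stable.
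\item[(d)] Let $K_e$ and $\phi$ be as in (c), and let $A_0,B_0$ be compact metric spaces. Let the measures $m_{a,b}$, $(a,b)\in A_0\times B_0$, be bounded and separately continuous in the norm $\|m\|_\phi=\int\phi\,d|m|$. Then $\int K_e(x,y)\,m_{a,b}(de)$ is stable on $(X\times A_0)\times(Y\times B_0)$.
\item[(e)] Let $K$ be stable on $(X\times A_0)\times(Y\times B_0)$ and measurable in $(a,b)$. For arbitrary families $\lambda_x\in\mathbb P(A_0)$ and $\mu_y\in\mathbb P(B_0)$, the function $\iint K((x,a),(y,b))\lambda_x(da)\mu_y(db)$ is stable on $X\times Y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Pass to subsequences along which all the iterated limits involved exist. For the last assertion, pass to convergent subsequences.

(b) Grothendieck's criterion \cite{Grothendieck} states that a bounded set $F\subseteq\ell^\infty(Y)$ is relatively weakly compact if and only if $(f,y)\mapsto f(y)$ is stable on $F\times Y$. By this criterion and the Krein--\v Smulian theorem \cite[Chapter 6]{AB}, the norm-closed convex hull $F$ of the functions $K(x,\cdot)$ is weakly compact. Hence $K$ is stable on $\co X\times Y$. Exchanging the variables shows that it is stable on $\co X\times\co Y$.

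The minimax theorem on $F\times\co Y$ gives $\max_{f\in F}\inf_Yf=\inf_{\co Y}\sup_XK$. Since $f\mapsto\inf_Yf$ is norm continuous, the left side equals $\sup_{\co X}\inf_YK$.

(c) After replacing $K_e$ by $K_e/\phi(e)$ and $m$ by $\phi m$, we may assume that $|K_e|\le1$ and $m$ is finite. Let $K=\int K_e\,dm$, and suppose that both iterated limits of $K(x_i,y_j)$ exist.

Give the index $j$ the weight $2^{-j}$. The functions $(e,j)\mapsto K_e(x_i,y_j)$, $i\ge1$, are bounded in $L^2$ of the product measure. Weak compactness, Mazur's lemma and passage to a subsequence give lotteries $p_k$ on the indices $i\ge k$ such that $\lim_kK_e(p_k,y_j)$ exists for all $j$ and almost all $e$. Likewise there are lotteries $p'_l$ on the indices $j\ge l$ such that $\lim_lK_e(x_i,p'_l)$ exists for all $i$ and almost all $e$.

For almost every $e$, the bounded sequences $l\mapsto\lim_kK_e(p_k,p'_l)$ and $k\mapsto\lim_lK_e(p_k,p'_l)$ are thus defined. By (b), every cluster point of the first equals every cluster point of the second, so they have a common limit. By dominated convergence, the two iterated limits of $K(p_k,p'_l)$ agree. They equal the corresponding iterated limits of $K(x_i,y_j)$.

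(d) We may assume $a_i\to a$ and $b_j\to b$. By separate continuity, both iterated limits of $\|m_{a_i,b_j}-m_{a,b}\|_\phi$ are zero. So $m_{a_i,b_j}$ may be replaced by $m_{a,b}$, and (c) applies.

(e) For each $x$ choose a measurable $f_x:[0,1]\to A_0$ that carries Lebesgue measure to $\lambda_x$, and choose $f'_y$ similarly for $\mu_y$. For fixed $(\theta,\theta')$, the function $K((x,f_x(\theta)),(y,f'_y(\theta')))$ is stable by (a). Integrate over $(\theta,\theta')$ and use (c).
\end{proof}

Finally, let $m$ be a finite measure on a Borel space $X$, and let $Y$ be a compact metric space. Denote by $\mathcal Y(m;Y)$ the space of stochastic kernels on $Y$ given $X$, modulo $m$-null sets. Its Young topology is generated by the maps $\Lambda\mapsto\iint f(x)\phi(y)\Lambda(dy|x)m(dx)$, with $f\in L^1(m)$ and $\phi$ continuous.

\begin{lemma}\label{L4}
\begin{itemize}
\item[(a)] $\mathcal Y(m;Y)$ is compact and metrizable.
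\item[(b)] Let $\Gamma\subseteq X\times Y$ be measurable with closed sections $\Gamma_x$. Let $\Lambda^j\to\Lambda$, with $\Lambda^j(\Gamma_x|x)=1$ almost everywhere. Then $\Lambda(\Gamma_x|x)=1$ almost everywhere. Moreover, $\iint F\,d\Lambda^jdm\to\iint F\,d\Lambda\,dm$ whenever $F$ is measurable, continuous on each $\Gamma_x$, and dominated by an integrable function of $x$.
\item[(c)] The product map $\mathcal Y(m_1;Y_1)\times\mathcal Y(m_2;Y_2)\to\mathcal Y(m_1\otimes m_2;Y_1\times Y_2)$ is continuous.
\item[(d)] If a measurable map $z$ carries a finite measure $m'$ to a measure absolutely continuous with respect to $m$, then $\Lambda\mapsto\Lambda(\cdot|z(\cdot))$ is continuous from $\mathcal Y(m;Y)$ to $\mathcal Y(m';Y)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a)--(c) see \cite[Section 2]{Balder}. Part (b) is the lower semicontinuity theorem for normal integrands, applied to $F$ and to $-F$, each extended by $+\infty$ outside $\Gamma$. Part (d) holds because the image of $fm'$ has a density in $L^1(m)$ for each $f\in L^1(m')$.
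\end{proof}

\section{Main statement}\label{sec4}

The main result is Theorem \ref{main}, at the end of this section. It rests on four propositions, the first of which concerns complete observation.

\begin{proposition}\label{P1}
Under Conditions \ref{C1} and \ref{C2}, the equation
\begin{equation}\label{shapley}
f(t,x)=g(x)+\int_t^TH[f](s,x)\,ds,\qquad t\in[0,T],
\end{equation}
required for all $x\in S$, has a unique solution $V\in\mathbb B$. For all $x\in S$, $\pi\in\Pi$ and $\psi\in\Psi$,
\[
W(x,\pi,\psi^V)\le V(0,x)\le W(x,\pi^V,\psi).
\]
\end{proposition}

\begin{proof}
\underline{\textit{Step 1.}} Let $f\in\mathbb B$ satisfy (\ref{shapley}) for $x\in S_k$, and put $C_f=C+\|fI_{S\setminus S_k}\|$. We show that, for all $x,\pi,\psi$,
\begin{equation}\label{verif}
W(x,\pi,\psi^f)-C_f\eta_k(x)\le f(0,x)\le W(x,\pi^f,\psi)+C_f\eta_k(x).
\end{equation}

Consider the pair $(\pi^f,\psi)$, on the event $\{t_i<T,\ i<\tau_k\}$. By Lemma \ref{L2}, for almost all $t>t_i$,
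\[
-\frac d{dt}\big(D_i(t)f(t,x_i)\big)\le D_i(t)\Big(r+\int_Sf(t,y)\,\tilde q(dy)\Big),
\]
where $r$ and $\tilde q$ are evaluated at $(t,x_i,\pi^f(\cdot|t,x_i),\psi_i(t))$. Integration over $[t_i,T]$ gives
\[
f(t_i,x_i)\le R_i+E[f(t_{i+1},x_{i+1})I\{t_{i+1}<T\}|\mathcal F_i].
\]
Summing over $i<\zeta:=n\wedge\tau_k$, we obtain
\[
f(0,x)\le W_{k,n}(x,\pi^f,\psi)+E[f(t_\zeta,x_\zeta);\,t_\zeta<T].
\]
Let $n\to\infty$ and apply Lemma \ref{L1}. This proves the second inequality in (\ref{verif}). The first is symmetric.

\underline{\textit{Step 2.}} We construct $V$.

By (\ref{Lk}), for $x\in S_k$,
\[
|H[f]-H[f']|(t,x)\le2L_kw_0(x)\sup_y\frac{|f-f'|(t,y)}{w_0(y)}.
\]
Hence the operator $f\mapsto I_{S_k}(x)\big(g(x)+\int_t^TH[f](s,x)ds\big)$ maps $\mathbb B$ to itself, and its $n$th power has Lipschitz constant at most $(2L_kT)^n/n!$. Let $f_k$ be its fixed point, for which $C_{f_k}=C$. Using (\ref{verif}) with the pairs $(\pi^{f_k},\psi^{f_j})$ and $(\pi^{f_j},\psi^{f_k})$, we get at time zero
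\[
|f_k-f_j|\le C(\eta_k+\eta_j),\qquad|f_k|\le C(w_0+\eta_k).
\]
The same argument for the game on $[t,T]$ gives these bounds at every time $t$. So $f_k$ converges pointwise to some $V\in\mathbb B$, and $|f_k-V|\le Ce^{cT}w_1/k$. The drift inequality for $w_1$ now gives
\[
|H[f_k]-H[V]|(t,x)\le(c+2q_x)\,Ce^{cT}w_1(x)/k.
\]
Since $S_k\uparrow S$, the function $V$ solves (\ref{shapley}) on $S$.

For any solution in $\mathbb B$, (\ref{verif}) holds for all $k$. Letting $k\to\infty$ gives the asserted inequalities, and shows that the solution at time zero is the value of the game. The same applies at every initial time, so the solution is unique.
\end{proof}

From now on we fix $\gamma$ with $\int w_0\,d\gamma<\infty$, and omit it from $W$, $W_{k,n}$ and $J_{k,n}$.

\begin{proposition}\label{P2}
Under Conditions \ref{C1}--\ref{C3}, $W$ is stable on $\Pi\times\Psi$.
\end{proposition}

\begin{proof}
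By Lemmas \ref{L1} and \ref{L3}(a), it suffices to treat $W_{k,n}$. For $i\le n$ put $X_i=\Pi\times[0,1]\times A^i$ and $Y_i=\Psi\times[0,1]\times B^i$. When $\omega_i\in\Omega_i$ and $t$ are fixed, $\pi_i(t)$ is a function of $p=(\pi,u,a^i)\in X_i$, and $\psi_i(t)$ is a function of $p'=(\psi,v,b^i)\in Y_i$.

We define $K_{\omega_i}$ on $X_i\times Y_i$ by backward induction. It is zero if $i=n$ or $x_i\notin S_k$. Otherwise,
\begin{gather*}
K_{\omega_i}(p,p')=R_i+\int_{t_i}^TD_i(t)\iint N_t((p,a),(p',b))\,\pi_i(t)(da)\,\psi_i(t)(db)\,dt,\\
N_t((p,a),(p',b))=\int_SK_{(\omega_i,t,y)}((p,a),(p',b))\,\tilde q(dy|t,x_i,a,b).
\end{gather*}
For fixed $\pi$ and $\psi$, these functions are measurable in all the other variables. By (\ref{Lk}), $|K_{\omega_i}|\le C_iw_0(x_i)$ for constants $C_i$. By (\ref{law}),
\begin{equation}\label{WK}
W_{k,n}(\pi,\psi)=\int_S\int_0^1\!\!\int_0^1K_{x_0}((\pi,u),(\psi,v))\,du\,dv\,\gamma(dx_0).
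\end{equation}

Suppose that every $K_{\omega_{i+1}}$ is stable, and fix $\omega_i$ with $x_i\in S_k$. For each $t$, Condition \ref{C3} and Lemma \ref{L3}(d),(a) show that $N_t$ is stable on $(X_i\times A(t,x_i))\times(Y_i\times B(t,x_i))$. So are $q(t,x_i,a,b)$ and $r(t,x_i,a,b)$, by Condition \ref{C2} and Lemma \ref{L3}(a). By Lemma \ref{L3}(e), the integrals of these three functions against $\pi_i(t)\otimes\psi_i(t)$ are stable on $X_i\times Y_i$.

The functions $D_i(t)$, $R_i$ and $K_{\omega_i}$ are built from those integrals by integration over time, exponentiation, sums and products. They are stable by Lemma \ref{L3}(a),(c). This completes the induction, and Lemma \ref{L3}(c) applied to (\ref{WK}) finishes the proof.
\end{proof}

To obtain optimal policies we need a topology on $\Pi_h$. Assume Conditions \ref{C1}--\ref{C3}, and let $h$ be an observation map of the maximizer that satisfies Condition \ref{C4}.

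We begin with reference measures. The kernel
\[
\nu(dy|t,x)=I\{h(y)\ne h(x)\}\,\nu_1(dy|t,x)+I\{h(y)=h(x)\}\,\nu_0(dy|x)
\]
has mass at most $2$ and dominates $\tilde q(\cdot|t,x,a,b)$. Let $\rho(t,x,a,b,y)$ be a jointly measurable density, which exists by Doob's theorem on densities of kernels. On $\Omega_n$ put
\[
m_n(d\omega_n)=w_0(x_0)\gamma(dx_0)\prod_{i=1}^ndt_i\,\nu(dx_i|t_i,x_{i-1}).
\]
Restrict $m_n$ to the histories with exactly $l$ noticed jumps, take the image under $z(\cdot)$, and sum over $n$. This defines a measure $\bar m_l$ on $Z_l$, of mass at most $e^{2T}\int w_0\,d\gamma$. Writing the points of $Z_{l+1}$ as $(z,s,o)$, we have
\begin{equation}\label{ac}
\bar m_{l+1}(dz\times ds\times O)\ll\bar m_l(dz)\,ds.
\end{equation}
Indeed, if the last noticed jump has index $i$, then $(z,s)=(z(\omega_{i-1}),t_i)$. The marginal of $m_n$ on $(\omega_{i-1},t_i)$ is at most a constant times $m_{i-1}(d\omega_{i-1})\,dt_i$, and (\ref{ac}) follows.

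Next we attach a family of kernels to each policy. Embed $A$ as a Borel subset of a compact metric space $(\bar A,d)$, and let $\mathcal R=\mathcal Y(dt;\bar A)$ be the space of relaxed controls on $[0,T]$. By disintegration with a parameter \cite[Chapter 7]{BS}, we fix representatives $\alpha(da|t)$ that are jointly measurable in $(\alpha,t)$. Let $\mathcal R(o)$ be the closed set of those $\alpha$ which are concentrated on $A_h(t,o)$ for almost all $t$.

Let $\mathcal C_l=\mathcal R\times(\bar A\times\mathcal R)^l$, with points $\beta=(\alpha_0,\bar a_1,\alpha_1,\dots,\bar a_l,\alpha_l)$. For $z\in Z_l$ put
\[
\mathcal C_l(z)=\{\beta:\ \alpha_j\in\mathcal R(o_j)\text{ for }0\le j\le l,\ \ \bar a_j\in A_h(s_j,o_{j-1})\text{ for }1\le j\le l\}.
\]
These sets are compact, and their graph is measurable.

Let $\pi\in\Pi_h$, and let $z\in Z_l$ have initial segments $z_0,\dots,z_l$. Draw $u$ uniformly, and then successively draw $\bar a_{j+1}$ from $\sigma_j(\cdot|u,z_j,\bar a^j,s_{j+1})$. Let $\alpha_j\in\mathcal R$ be the class of $t\mapsto\sigma_j(\cdot|u,z_j,\bar a^j,t)$. Denote the law of the resulting $\beta$ by $\Lambda^\pi_l(\cdot|z)$. It is concentrated on $\mathcal C_l(z)$, and it does not involve the opponent. We write $\pi^j\to\pi$ if $\Lambda_l^{\pi^j}\to\Lambda_l^\pi$ in $\mathcal Y(\bar m_l;\mathcal C_l)$ for every $l$.

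\begin{proposition}\label{P3}
Assume Conditions \ref{C1}--\ref{C4}. If $\pi^j\to\pi$ in $\Pi_h$, then $W(\pi^j,\psi)\to W(\pi,\psi)$ for every $\psi\in\Psi$.
\end{proposition}

\begin{proof}
By Lemma \ref{L1}, it suffices to prove the convergence of $J_{k,n}$. Fix $k$, $n$ and $\psi$, and extend $q$, $r$ and $\rho$ by zero to inadmissible actions.

\underline{\textit{Step 1.}} We express $J_{k,n}$ through the reference measure.

Let $Q^\pi(du,da^n|\omega_n)=du\prod_{i=1}^n\pi_{i-1}(t_i)(da_i)$, define $Q^\psi(dv,db^n|\omega_n)$ likewise, and put $\mathbb M_n^\pi=m_n\,Q^\pi Q^\psi$. Set
\begin{gather*}
\ell(t,x,a,b,y)=I\{x\in S_k\}\,\rho(t,x,a,b,y)\frac{w_0(y)}{w_0(x)},\\
G=I\{x_n\in S_k\}\frac{R_n}{w_0(x_n)}\prod_{i=1}^nD_{i-1}(t_i),
\end{gather*}
and $\ell_i=\ell(t_i,x_{i-1},a_i,b_i,x_i)$. By (\ref{law}),
\begin{equation}\label{static}
J_{k,n}(\pi,\psi)=\int G\,\ell_1\cdots\ell_n\,d\mathbb M_n^\pi.
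\end{equation}
Here $|G|\le M(T+1)$ and $\int\ell\,\nu(dy|t,x)\le L_k$. By Condition \ref{C3}, $a\mapsto\ell(t,x,a,b,\cdot)$ is continuous from $A(t,x)$ to $L^1(\nu(\cdot|t,x))$.

\underline{\textit{Step 2.}} We show that, with an error that is arbitrarily small uniformly in $\pi$, each $\ell_i$ in (\ref{static}) can be replaced by a bounded measurable function $\ell_i'$ of $(t_i,x_{i-1},a_i,b_i,x_i)$ that is continuous in $a_i\in\bar A$.

For $j\le N$, let the weights $\chi_j^N(t,x,a)$ have sum one and be proportional to
\[
\Big(\frac1N+\min_{j'\le N}d(a,\hat a_{j'}(t,x))-d(a,\hat a_j(t,x))\Big)^+.
\]
They are continuous in $a$. For $N'\le\infty$ put
\begin{gather*}
\ell^{N,N'}(t,x,a,b,y)=\sum_{j\le N}\chi_j^N(t,x,a)\min\{\ell(t,x,\hat a_j(t,x),b,y),N'\},\\
\Delta_{N,N'}(t,x,b)=\sup_{a\in A(t,x)}\int_S|\ell-\ell^{N,N'}|\,\nu(dy|t,x).
\end{gather*}
The supremum can be taken over the points $\hat a_j(t,x)$, so $\Delta_{N,N'}$ is measurable. It is at most $2L_k$, and it tends to $\Delta_{N,\infty}$ as $N'\to\infty$. The points $\hat a_j(t,x)$ of positive weight approach $a$ as $N\to\infty$, uniformly in $a\in A(t,x)$. Hence $\Delta_{N,\infty}\to0$ pointwise, by uniform continuity on $A(t,x)$.

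Under $\mathbb M_i^\pi$, the kernels of $a^i$ and $b^i$ do not depend on $x_i$. Integrating over $x_i$ first, we get
\[
\int|\ell_i-\ell_i^{N,N'}|\,d\mathbb M_i^\pi\le\int m_{i-1}(d\omega_{i-1})\int_{t_{i-1}}^Tdt_i\int\Delta_{N,N'}(t_i,x_{i-1},b_i)\,Q^\psi(dv,db^i|\omega_{i-1},t_i).
\]
The right side does not depend on $\pi$. By dominated convergence, for any $\delta_i>0$ it is at most $\delta_i$ for suitable $N$ and $N'$. Let $\ell_i'$ be the corresponding function. Now
\[
\prod_i\ell_i-\prod_i\ell_i'=\sum_i\ell_1'\cdots\ell_{i-1}'\,(\ell_i-\ell_i')\,\ell_{i+1}\cdots\ell_n.
\]
Integrating out the jumps $n,n-1,\dots,i+1$ shows that the $i$th term has norm at most $\delta_i(L_kT)^{n-i}\prod_{i'<i}\sup\ell'_{i'}$ in $L^1(\mathbb M_n^\pi)$. Choosing $\delta_1,\ell_1',\delta_2,\ell_2',\dots$ in this order makes the sum as small as we wish.

\underline{\textit{Step 3.}} We show that $\int G\,\ell_1'\cdots\ell_n'\,d\mathbb M_n^\pi$ converges along $\pi^j\to\pi$.

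Fix $U\subseteq\{1,\dots,n\}$ and put $l=n-|U|$. It suffices to consider the part of the integral on which $U$ is the set of unnoticed jumps. Let $\omega'$ be $\omega_n$ with the moments $t_U=(t_i)_{i\in U}$ deleted. The observation $z=z(\omega')$ depends only on $\omega'$. Because $\nu_0$ does not depend on time, on this part we have
\begin{equation}\label{factor}
m_n(d\omega_n)=m'(d\omega')\,I\{0<t_1<\dots<t_n<T\}\,dt_U.
\end{equation}
Here $m'$ is a finite measure, under which the noticed moments are strictly increasing in $(0,T)$. The admissible $t_U$ form a set of positive volume for every such $\omega'$. Hence the image of $m'$ under $z$ is absolutely continuous with respect to $\bar m_l$.

Under $Q^\pi(\cdot|\omega_n)$, the point $\beta$ has law $\Lambda_l^\pi(\cdot|z)$. The actions $a_i$, $i\notin U$, are coordinates of $\beta$, and $G$ depends on the maximizer only through $\alpha_0,\dots,\alpha_l$. Let $[i]$ be the number of noticed jumps before jump $i$. Given $(u,\bar a^l)$, the actions $a_i$, $i\in U$, are independent, and for almost all $t_U$ their laws are $\alpha_{[i]}(\cdot|t_i)$. By (\ref{factor}) and Fubini's theorem, our part of the integral equals
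\begin{equation}\label{Fint}
\int m'(d\omega')\int F(\omega',\beta)\,\Lambda_l^\pi(d\beta|z(\omega')),
\end{equation}
where, with $t_U$ ranging over its admissible values,
\[
F(\omega',\beta)=\int dt_U\int Q^\psi(dv,db^n|\omega_n)\,G\prod_{i\notin U}\ell_i'\,\prod_{i\in U}\int_{\bar A}\ell_i'\,\alpha_{[i]}(da_i|t_i).
\]

The function $F$ is bounded and measurable. We check that $F(\omega',\cdot)$ is continuous on $\mathcal C_l(z)$. Let $\beta^j\to\beta$ in this set, and fix $t_U$, $v$ and $b^n$. The functions $q(t,x_i,a,\psi_i(t))$ and $r(t,x_i,a,\psi_i(t))$ are bounded, and continuous in $a\in A(t,x_i)$. By Lemma \ref{L4}(b), every $D_i(t)$ converges. By dominated convergence and Lemma \ref{L4}(b) again, $R_n$ converges. Thus $G\prod_{i\notin U}\ell_i'$ converges pointwise and boundedly, and in $F(\omega',\beta^j)$ it may be replaced by its limit, at a vanishing cost.

What remains is the integral, against $\prod_{i\in U}\alpha^j_{[i]}(da_i|t_i)\,dt_i$, of a fixed bounded measurable function of $(t_i,a_i)_{i\in U}$ that is continuous in $(a_i)_{i\in U}$. It converges by Lemma \ref{L4}(b),(c). So $F(\omega',\cdot)$ is continuous on $\mathcal C_l(z)$, and (\ref{Fint}) converges along $\pi^j\to\pi$ by Lemma \ref{L4}(b),(d).
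\end{proof}

\begin{proposition}\label{P4}
Assume Conditions \ref{C1}--\ref{C4}.
\begin{itemize}
\item[(a)] Every sequence in $\Pi_h$ has a subsequence that converges to a policy in $\Pi_h$.
\item[(b)] For every $\psi\in\Psi$, $\sup_{\pi\in\Pi_h^d}W(\pi,\psi)=\sup_{\pi\in\Pi_h}W(\pi,\psi)$.
\end{itemize}
\end{proposition}

\begin{proof}
We use two standard facts \cite{Kallenberg}. One uniform variable generates a sequence of independent uniform variables. A stochastic kernel on a Borel space is the law of a jointly measurable function of its argument and a uniform variable. We also fix a measurable selector of $A_h$, called the default action.

(a) By Lemma \ref{L4}(a) and diagonal extraction, we may assume that $\Lambda_l^{\pi^j}\to\Lambda_l$ for every $l$. By Lemma \ref{L4}(b), $\Lambda_l(\cdot|z)$ is concentrated on $\mathcal C_l(z)$ for $\bar m_l$-almost all $z$.

\underline{\textit{Step 1.}} We show that, for $\bar m_{l+1}$-almost all $(z,s,o)$,
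\begin{equation}\label{cons}
\Lambda_{l+1}(d\beta\times da\times\mathcal R\,|\,z,s,o)=\Lambda_l(d\beta|z)\,\alpha_l(da|s)\quad\text{on }\mathcal C_l\times\bar A.
\end{equation}

For the kernels of a policy, this identity holds by construction for every $z$, almost every $s$ and every $o$. By (\ref{ac}) it therefore holds $\bar m_{l+1}$-almost everywhere.

Integrate the identity for $\pi^j$ against $f(z,s,o)\phi(\beta)\phi'(a)$ and $\bar m_{l+1}$, where $f$ is bounded and measurable and $\phi,\phi'$ are continuous. The left side converges by the definition of the Young topology. By (\ref{ac}), the marginal of $f\bar m_{l+1}$ on $(z,s)$ has an integrable density $\bar f$ with respect to $\bar m_l(dz)\,ds$. So the right side equals
\[
\int\bar m_l(dz)\int\Lambda_l^{\pi^j}(d\beta|z)\Big[\phi(\beta)\int_0^T\bar f(z,s)\int_{\bar A}\phi'(a)\,\alpha_l(da|s)\,ds\Big].
\]
The bracket is continuous in $\beta$ for almost all $z$, and is dominated by an integrable function of $z$. Thus the right side converges as well, by Lemma \ref{L4}(b). Taking $\phi$ and $\phi'$ from countable dense families gives (\ref{cons}).

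\underline{\textit{Step 2.}} We construct $\pi\in\Pi_h$ with $\Lambda_l^\pi=\Lambda_l$ for all $l$.

Let $\kappa_l(d\alpha_l|z,\alpha_0,\bar a_1,\dots,\alpha_{l-1},\bar a_l)$ be a measurable version of the conditional law of the last coordinate under $\Lambda_l(\cdot|z)$. Split $u$ into independent uniform variables $u_0,u_1,\dots$, and use $u_l$ to sample $\alpha_l$ from $\kappa_l$. Recursively, $\alpha_l$ becomes a measurable function of $(u,z,\bar a^l)$. Put $\sigma_l(\cdot|u,z,\bar a^l,t)=\alpha_l(\cdot|t)$ if this measure is concentrated on $A_h(t,o_l)$, and use the default action otherwise. This defines $\pi\in\Pi_h$.

We claim that the sampled point $(\alpha_0,\bar a_1,\dots,\alpha_l)$ has law $\Lambda_l(\cdot|z)$ for $\bar m_l$-almost all $z$. This is clear for $l=0$. If it holds for $l$, then $\alpha_l\in\mathcal R(o_l)$ almost surely, so the default action is used only on a null set of times. By (\ref{ac}), the law of $(\alpha_0,\dots,\alpha_l,\bar a_{l+1})$ is then the right side of (\ref{cons}), for $\bar m_{l+1}$-almost all $(z,s,o)$. Since $u_{l+1}$ is independent of these variables, the claim for $l+1$ follows from (\ref{cons}) and the choice of $\kappa_{l+1}$.

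The argument also shows that the class of $\sigma_l$ in $\mathcal R$ is almost surely $\alpha_l$. Hence $\Lambda_l^\pi=\Lambda_l$ almost everywhere, that is, $\pi^j\to\pi$.

(b) Let $\pi\in\Pi_h$, and divide $[0,T]$ into $N$ equal intervals. We define $\pi^N\in\Pi_h$ as follows. Its random number encodes independent uniform variables $u$ and $\theta_{l,i}$, for $l\ge0$ and $1\le i\le N$. After $l$ noticed jumps, at a time $t$ in the $i$th interval, it plays the action that $\theta_{l,i}$ samples from $\sigma_l(\cdot|u,z,\bar a^l,t)$. If that action is inadmissible, which has probability zero, it plays the default action.

Fix $z\in Z_l$. Each $\bar a_{j+1}$ uses a new uniform variable, so $(u,\bar a^l)$ has the same law as under $\pi$. Let $\alpha_j^N$ be the relaxed control of $\pi^N$, and let $\alpha_j$ be the one that $\pi$ assigns to $(u,z_j,\bar a^j)$. For bounded measurable $f$ and continuous $\phi$, consider
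\[
\int_0^Tf(t)\int_{\bar A}\phi(a)\,(\alpha_j^N-\alpha_j)(da|t)\,dt.
\]
Given $(u,\bar a^j)$, this is a sum of $N$ independent centred terms, each of size $O(1/N)$. Its variance is therefore $O(1/N)$. Countably many such tests generate the topology of $\mathcal R$, so the distance between $\alpha_j^N$ and $\alpha_j$ tends to zero in probability. Thus $\Lambda_l^{\pi^N}(\cdot|z)\to\Lambda_l^\pi(\cdot|z)$ weakly for every $z$, and so $\pi^N\to\pi$. By Proposition \ref{P3}, $W(\pi^N,\psi)\to W(\pi,\psi)$.

Once the random number of $\pi^N$ is fixed, its past actions are measurable functions of $z$, and it acts as a policy in $\Pi_h^d$. So $W(\pi^N,\psi)$ is an average of payoffs of deterministic policies, and (b) follows.
\end{proof}

\begin{theorem}\label{main}
Let Conditions \ref{C1} and \ref{C2} hold.
\begin{itemize}
\item[(a)] For every initial state $x$, the game on $\Pi\times\Psi$ has the value $V(0,x)$, where $V$ is the unique solution of (\ref{shapley}) in $\mathbb B$. Each player has a Markov policy that is optimal for all $x$.
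\end{itemize}
Assume in addition Condition \ref{C3}, and let the initial distribution $\gamma$ satisfy $\int w_0\,d\gamma<\infty$.
\begin{itemize}
\item[(b)] For all nonempty $\Pi_0\subseteq\Pi$ and $\Psi_0\subseteq\Psi$,
\[
\sup_{p\in\co\Pi_0}\ \inf_{\psi\in\Psi_0}W(\gamma,p,\psi)=\inf_{p'\in\co\Psi_0}\ \sup_{\pi\in\Pi_0}W(\gamma,\pi,p').
\]
\item[(c)] Let $h$ and $h'$ be observation maps of the two players, each satisfying Condition \ref{C4}. Then the game on $\Pi_h\times\Psi_{h'}$ has a value, and both players have optimal policies. For every $\varepsilon>0$, each player also has an $\varepsilon$-optimal lottery over finitely many of his deterministic policies.
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Proposition \ref{P1}. Part (b) follows from Proposition \ref{P2} and Lemma \ref{L3}(b).

For (c), recall that $\Pi_h$ and $\Psi_{h'}$ realize their own lotteries. By (b), the game on $\Pi_h\times\Psi_{h'}$ has a value $V^*$. Choose $\pi^j\in\Pi_h$ with $W(\pi^j,\psi)\ge V^*-1/j$ for all $\psi\in\Psi_{h'}$. By Proposition \ref{P4}(a), we may assume that $\pi^j\to\pi^*\in\Pi_h$. Proposition \ref{P3} gives $W(\pi^*,\psi)\ge V^*$ for all $\psi\in\Psi_{h'}$, so $\pi^*$ is optimal. By (b) and Proposition \ref{P4}(b),
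\[
\sup_{\co\Pi_h^d}\ \inf_{\Psi_{h'}}W=\inf_{\Psi_{h'}}\ \sup_{\Pi_h^d}W=\inf_{\Psi_{h'}}\ \sup_{\Pi_h}W=V^*.
\]
This gives the $\varepsilon$-optimal lotteries. The assertions for the minimizer follow by exchanging the players and changing the signs of $r$ and $g$.
\end{proof}

Markov policies belong to the classes used in \cite{GZ}, so part (a) implies Theorem 4.1 of that paper.

\section{Examples}\label{sec5}

The first two examples explain the definition of $\Pi_h$ and Condition \ref{C4}. The last two concern Condition \ref{C3} and the function $w_1$. Rewards that are not specified are zero.

\begin{example}[The initial random number is needed]
Let $S=\{\circ,-1,0,1\}$ and $A=B=\{0,1\}$, and let $h$ and $h'$ be constant. The process starts at $\circ$ and jumps at rate one to the absorbing state $a-b$. At $x\ne\circ$ the reward rate is $e^{-t}x(a-b)$.

Policies that ignore $u$ and $v$ are described by the probabilities $\lambda_t$ and $\mu_t$ of action $1$. For them,
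\[
W=\frac12\Big(\int_0^Te^{-t}(\lambda_t-\mu_t)\,dt\Big)^2.
\]
On these policies the lower value is $0$ and the upper value is $(1-e^{-T})^2/8$.
\end{example}

\begin{example}[Condition \ref{C4} and the recall of actions are needed]\label{E2}
Let $A=\{-1,1\}$, let $B$ be a singleton, and let $\gamma$ be uniform on two states $\circ$ and $\bullet$.
\begin{itemize}
\item From $\circ$ the process jumps at rate one to the absorbing state $a$. At $x=\pm1$ the reward rate is $-(T-t)e^{-t}xa$.
\item From $\bullet$ it jumps at rate one to $(t,a,1)$, where $t$ is the current time. From $(s,x,1)$ it jumps at rate one to the absorbing state $(s,x,2)$, where the reward rate is $xa$.
\end{itemize}
Put $h(s,x,2)=s$, and $h=-1$ elsewhere. Conditions \ref{C1}--\ref{C3} hold.

Let $d_t(u)$ be the mean action before the first noticed jump, and let $F_u(t)=\int_0^te^{-s}d_s(u)\,ds$. Integration by parts shows that the payoff from $\circ$ is $-\frac12\int_0^1\int_0^TF_u(t)^2\,dt\,du$. The payoff from $\bullet$ is at most the expected time $\bar w>0$ spent in the states $(s,x,2)$. Playing the sign of $\sin(Nt)$ until the noticed jump, and the sign of $\sin(Ns)$ afterwards, gives $W\to\bar w/2$ as $N\to\infty$.

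A policy attaining $\bar w/2$ must have $d_t(u)=0$ almost everywhere. But then $x$ is a fair sign, independent of everything the maximizer knows, and the payoff from $\bullet$ is zero. So $\Pi_h$ contains no optimal policy.

Now let the jump from $\bullet$ go directly to $(0,a,2)$, and delete the unused states. The model is finite, so Theorem \ref{main}(c) applies. The same reasoning, with the moment of the noticed jump in place of $s$, shows that no policy that ignores $\bar a_1$ is optimal.
\end{example}

\begin{example}[Setwise continuity does not give a value]
We embed Wald's game of naming the larger integer. The states are the initial state $\circ$ and the absorbing states
\[
y=(i,\theta,\epsilon,\epsilon')\in\{1,2,3\}\times\{\pm1\}\times\{\pm1\}^{\mathbb N}\times\{\pm1\}^{\mathbb N}.
\]
Let $m$ be the uniform product measure on the absorbing states. At $\circ$ both players choose from the compact set $\mathbb N\cup\{\infty\}$, and $\tilde q(dy|t,\circ,a,b)=(1+\theta d_i)\,m(dy)$, where
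\[
d_1=\epsilon_a,\qquad d_2=\epsilon'_b,\qquad d_3=\sgn(a-b)\,\epsilon_a\epsilon'_b,\qquad\epsilon_\infty=\epsilon'_\infty=0.
\]
In the absorbing states the actions are $\pm1$, and the reward rate is $\theta a$, $-\theta b$ or $\theta ab$ for $i=1,2,3$ respectively. Both players notice the jump. The maximizer then sees $\epsilon$, and the minimizer sees $\epsilon'$.

The functions $\theta\epsilon_a$, $\theta\epsilon'_b$ and $\theta\epsilon_a\epsilon'_b$, with finite $a$ and $b$, are orthonormal. By Bessel's inequality, $\tilde q$ is jointly setwise continuous. Thus all the hypotheses of \cite{GZ} hold with $w_0=w_1=1$, and so does Condition \ref{C4}.

Suppose that the jump occurs at time $s$ with actions $a$ and $b$, and fix $u$, $v$ and $t>s$. Let $f$ be the $m$-integral of $\epsilon_a$ times the maximizer's mean action at time $t$, and define $f'$ likewise with $\epsilon'_b$. Note that $f$ does not depend on $(v,b)$, and that $f=0$ if $a=\infty$. The expected reward rate at time $t$ is
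\[
\tfrac13\big(f-f'+\sgn(a-b)ff'\big).
\]
If the minimizer plays $j$ before the jump and $\epsilon'_j$ after it, then $f'=1$. This rate then tends to $-1/3$ as $j\to\infty$, whatever the maximizer does. By dominated convergence, the lower value on $\Pi_h\times\Psi_{h'}$ is at most $-\frac13\int_0^Te^{-s}(T-s)\,ds<0$. Symmetrically, the upper value is positive.
\end{example}

\begin{example}[The function $w_1$ is needed]
On $[0,1]^2$ let $K(x,y)=-1$ if $x<y<x+\frac12$, $K(x,y)=0$ if $y\in\{x,x+\frac12\}$, and $K(x,y)=1$ otherwise. Sion and Wolfe \cite{SW} proved that, in mixed strategies, this game has lower value $1/3$ and upper value $3/7$.

Let $T=1$ and $A=B=\{0,1\}$. The states are an absorbing point $\partial$ and the pairs of binary words of a common length $n\ge0$. The process starts at the pair of empty words. Each pair determines a closed dyadic square.
\begin{itemize}
\item If $K$ is constant on the square, the state is absorbing, and $g$ is $2^n$ times that constant.
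\item Otherwise the process jumps at rate $50\cdot2^n$ to the pair extended by the digits $(a,b)$, and at the same rate to $\partial$.
\end{itemize}
Each player sees only his own word, or $\partial$. Put $w_0=1+2^n$ and $w_0(\partial)=1$. Then $w_0$ has zero drift, $|g|\le w_0$ and $q_x\le100w_0(x)$. The process does not explode, and Conditions \ref{C2}--\ref{C4} hold.

Consider an auxiliary process in which the players go on extending their words, without absorption, after exponential holding times of rates $100\cdot2^n$. Digits not chosen by time $1$ are set to zero. Let $X$ and $Y$ be the numbers with the resulting binary expansions. The sum of the holding times has mean $1/50$, so all the digits are chosen by time $1$ with probability at least $49/50$.

In the original model, the factor $2^n$ in $g$ cancels the probability $2^{-n}$ of avoiding $\partial$. The sets $\{K=1\}$ and $\{K=-1\}$ are relatively open, and $\{K=0\}$ has empty interior. Hence $|W-E\,K(X,Y)|\le1/25$ on $\Pi_h\times\Psi_{h'}$. If a player spells out a fixed number, the same bound holds with that number in place of his variable.

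The law of $X$ depends only on $\pi$, and that of $Y$ only on $\psi$. So the lower value is at most $\frac13+\frac1{25}$, and the upper value is at least $\frac37-\frac1{25}$, which is larger.
\end{example}

\section{Conclusion}\label{sec6}

We have shown that the existence of a value and of optimal policies in the finite horizon jump game does not rest on observation of the state. Under Conditions \ref{C1}--\ref{C3}, and for an initial distribution that integrates $w_0$, a value in finite lotteries exists for arbitrary classes of policies. Optimal policies exist for private observation maps that satisfy Condition \ref{C4}. With complete observation, the theorem of \cite{GZ} holds under the weaker Conditions \ref{C1} and \ref{C2}.

For arbitrary classes, only $\varepsilon$-optimal lotteries can be guaranteed, as Example \ref{E2} shows. The optimal policies under private observation are obtained by compactness, and we give no equation that characterizes them.

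\end{document}
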